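# On Subquadratic Conditions for Uniqueness in Sparse Fourier Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees that cover every collision free $k$-sparse signal at prescribed frequencies use on the order of $k^2$ Fourier magnitudes. This paper asks whether so many are needed, and shows that the answer depends on the arithmetic of the frequency grid. On some grids $k^2-k$ magnitudes are not enough. For all but countably many grid spacings, however, any $\mathcal O(k^{8/5}\log^{4/5}k)$ magnitudes distinguish all collision free $k$-sparse signals with different autocorrelations, whatever their length. If the support is known, then $32k+17$ magnitudes suffice. We also prove both bounds for discrete Fourier transforms of large prime length.

**Index Terms.** Phase retrieval, collision free signal, Fourier magnitude measurements, Newton polygon.

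## I. Introduction

A detector placed in a diffraction pattern records the magnitude of a Fourier transform but not its phase. When the object consists of a few point sources, one may hope that a few such magnitudes identify it.

For generic measurement vectors this hope is justified: $2k$ intensities determine every real $k$-sparse signal, and $4k-2$ determine every complex one [1], [2]. Dimension counting also gives a linear number of Fourier magnitudes for recovering the autocorrelation, provided each frequency can be chosen generically and independently of the others [3]. That argument says nothing about equispaced frequencies, which have a single free parameter, or about a given set of rows of the discrete Fourier transform (DFT).

Results for such measurements usually assume that the signal is *collision free*, meaning that the distances between its nonzero entries are distinct. Ranieri et al. [4] showed that the autocorrelation then determines the signal, with exceptions only for six nonzero entries. Ohlsson and Eldar [5] recovered the autocorrelation as a $(k^2-k+1)$-sparse vector, from $2(k^2-k+1)$ magnitudes at arbitrary DFT frequencies. Their argument uses [6, Thm. 1.1], and we read their primality assumption, as that theorem requires, as one on the transform length. Beinert and Plonka [7] used Prony's method on $\frac32k(k-1)+1$ equispaced magnitudes. To our knowledge, no subquadratic guarantee covering every collision free signal has been given for prescribed frequencies.

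The arguments of [5], [7] treat the entries of the autocorrelation as unrelated unknowns, although they are products of only $k$ amplitudes. We ask whether this structure helps even for the worst signal and the worst choice of frequencies on a grid.

Our answer has two parts. On certain grids, quadratically many magnitudes are necessary. But if the spacing $\theta$ is such that $e^{-i\theta}$ is not an algebraic integer, then any $\mathcal O(k^{8/5}\log^{4/5}k)$ grid frequencies suffice, and any $\mathcal O(k)$ suffice for a known support. These bounds carry over to DFTs of large prime length.

The proof counts the edges of a Newton polygon. Koiran et al. [8] used a theorem of Eisenbrand et al. [9] to obtain $\mathcal O(k^{4/3})$ edges for a sum of two products of bivariate $k$-sparse polynomials. We need a bound over a valued field, where a near cancellation can move a point instead of deleting it. The bound for two products in [10] avoids this by assuming that their polygons have no common vertex. Our main step is an entropy estimate that controls these near cancellations.

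## II. The Fourier Phase Retrieval Problem

For $\mathbf x=(x_0,\dots,x_{M-1})\in\mathbb C^M$ define

$$X(z)=\sum_s x_sz^s,\qquad X^*(z)=\sum_s\bar x_sz^{-s},\qquad R_{\mathbf x}=XX^*.$$

The coefficients of $R_{\mathbf x}$ form the autocorrelation of $\mathbf x$. Fix a spacing $\theta\in\mathbb R$ and a set $\Omega$ of $N$ integers, and put $q=e^{-i\theta}$. The Fourier magnitude measurements (FMMs) are

$$(\mathcal A(\mathbf x))(\omega)=\Big|\sum_s x_se^{-i\theta\omega s}\Big|^2=R_{\mathbf x}(q^\omega),\qquad \omega\in\Omega. \tag{1}$$

The choice $\theta=2\pi/L$ with $L\ge 2M-1$ gives the zero padded DFT of length $L$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Throughout, $k\ge2$.

**Definition 1 (Collision free [4]).** *A set $S\subset\mathbb Z$ is collision free if the differences $s-t$, with $s,t\in S$ and $s\ne t$, are all distinct. A vector is collision free if its support is.*

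FMMs can reveal no more than the autocorrelation. The remaining step is supplied by the following result, which rests on [11].

**Theorem 1 (Uniqueness from the autocorrelation [4, Thm. 2]).** *Let $\mathbf x,\mathbf y$ be real and collision free, with $R_{\mathbf x}=R_{\mathbf y}$ and $\|\mathbf x\|_0\ne6$. Then $\mathbf y$ equals $\mathbf x$ up to sign, shift and mirroring.*

We first observe that a quadratic count cannot be avoided on all grids.

**Proposition 2 (Quadratic lower bound).** *Let $k-1$ be a prime power, $m=k^2-k+1$ and $\theta=2\pi/m$. There are real collision free $k$-sparse vectors with different autocorrelations and the same FMMs on $\Omega=\{1,\dots,k^2-k\}$.*

*Proof.* By Singer's theorem [12], there is a $k$-element set $S\subset\{0,\dots,m-1\}$ whose differences represent every nonzero residue modulo $m$ exactly once. Its indicator vector $\mathbf x$ is collision free. For $m\nmid\omega$,

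$$R_{\mathbf x}(q^\omega)=k+\sum_{d=1}^{m-1}q^{\omega d}=k-1.$$

The vector $\mathbf y=(\sqrt{k-1},0,\dots,0)$ has the same measurements. ∎

We will also use the following geometric fact.

**Theorem 3 (Convex subsets of Minkowski sums [9]).** *Let $\mathcal P,\mathcal Q\subset\mathbb R^2$ be finite. A subset of $\mathcal P+\mathcal Q$ whose points are the vertices of a convex polygon has $\mathcal O(|\mathcal P|^{2/3}|\mathcal Q|^{2/3}+|\mathcal P|+|\mathcal Q|)$ elements.*

## III. Uniqueness from Subquadratically Many Magnitudes

We start with grids for which $q$ is not an algebraic integer, and pass to the DFT in Section III-C.

### A. Grid Frequencies and an Unknown Support

Let $N_k=\lceil Ck^{8/5}(\log k)^{4/5}\rceil$, where $C$ is a sufficiently large absolute constant.

**Theorem 4 (Subquadratic uniqueness).** *Assume that $e^{-i\theta}$ is not an algebraic integer, and let $\Omega$ be any set of at least $N_k$ integers. Then, for every $M$ and all collision free $k$-sparse $\mathbf x,\mathbf y\in\mathbb C^M$,*

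$$\mathcal A(\mathbf x)=\mathcal A(\mathbf y)\quad\Longrightarrow\quad R_{\mathbf x}=R_{\mathbf y}.$$

*If in addition the vectors are real and $\|\mathbf x\|_0\neq6$, then they agree up to sign, shift and mirroring.*

The assumption excludes only countably many spacings. It holds for $\theta=1$, since $e^{-i}$ is transcendental, and for $\cos\theta=3/5$. No genericity is assumed of the positions or the amplitudes.

A *valuation* is a map $v:\mathbb C\to\mathbb R\cup\{\infty\}$, infinite only at $0$, such that $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min(v(a),v(b))$. Equality holds in the last relation whenever $v(a)\ne v(b)$. We derive Theorem 4 from a statement about roots.

**Theorem 5 (Valuations of roots).** *Let $S,T\subset\mathbb Z$ be collision free sets with at most $k$ elements each. Let $f_1,g_1,f_2,g_2$ be complex Laurent polynomials with exponents in $S,-S,T,-T$, respectively, and assume that*

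$$F=f_1g_1-f_2g_2\ne0.$$

*Then any valuation takes fewer than $N_k$ distinct values on the nonzero roots of $F$.*

The proof needs a lemma, which says that most near cancellations can be charged to a short list of coefficients and cancellation depths. Its proof adapts two ideas from lower bounds for locally decodable codes: entropy accounting [13], and the exchange of one pair for another inside a subset, as in Kikuchi graphs [14].

**Lemma 6 (Covering near cancellations).** *Let $V$ be the disjoint union of $V_1$ and $V_2$, with $|V|=n$. Give each $u\in V$ a weight $w_u\in\mathbb C^\times$, and write $w(I)=\prod_{u\in I}w_u$. For each $d$ in a finite set $E$, let $\sigma_d\subset V_1$ and $\tau_d\subset V_2$ be two-element sets. Assume that these $2|E|$ sets are distinct and that*

$$\mu_d:=v\big(w(\tau_d)/w(\sigma_d)-1\big)\in(0,\infty).$$

*Call $(u,\mu)\in V\times\mathbb R$ a mark, and say that it covers $d$ if $u\in\sigma_d\cup\tau_d$ and $\mu=\mu_d$.*

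*Let $\Delta\ge1$ be an integer and $\ell=\log_2(16e\Delta)$. Then some set of at most $n^2\ell/\Delta+128n\ell$ marks covers all but at most $32n\Delta\ell$ elements of $E$.*

*Proof of Lemma 6.* Let $\nu_1<\dots<\nu_R$ be the distinct values of $\mu_d$, and let $E_r=\{d:\mu_d=\nu_r\}$. Choose $E_r'\subseteq E_r$ maximal under inclusion subject to two conditions:

- $|E_r'|\le32\Delta^2$;
- each $u\in V$ lies in $\sigma_d\cup\tau_d$ for at most $\Delta$ elements $d\in E_r'$.

We first prove that

$$\sum_{r=1}^R|E_r'|\le32n\Delta\ell. \tag{2}$$

Put $\delta=1/(16\Delta)$. Let $I\subseteq V$ contain each element independently with probability $\delta$. The sets

$$G_0=\mathbb C^\times,\qquad G_r=\{g:v(g-1)>\nu_r\},\quad 1\le r\le R,$$

form a decreasing chain of multiplicative groups. Let $Z_r$ be the coset $w(I)G_r$. Then $Z_0$ is constant and $Z_r$ determines $Z_{r-1}$. With entropy measured in bits, the chain rule gives

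$$\sum_{r=1}^RH(Z_r\mid Z_{r-1})=H(Z_R)\le H(I)\le n\delta\log_2(e/\delta)=n\delta\ell. \tag{3}$$

Fix $r$, and call the sets $\sigma_d,\tau_d$ with $d\in E_r'$ the *active pairs*. For $d\in E_r'$, call $J\subseteq V\setminus(\sigma_d\cup\tau_d)$ *clean for $d$* if $J\cup\sigma_d\cup\tau_d$ contains no active pair other than $\sigma_d$ and $\tau_d$.

No other active pair lies inside $\sigma_d\cup\tau_d$, since each pair is contained in $V_1$ or in $V_2$. At most $4\Delta$ active pairs meet this set in one element, and at most $64\Delta^2$ are disjoint from it. By the union bound, $I\setminus(\sigma_d\cup\tau_d)$ is clean for $d$ with probability at least

$$1-4\Delta\delta-64\Delta^2\delta^2=\tfrac12.$$

When $J$ is clean for $d$, call $J\cup\sigma_d$ and $J\cup\tau_d$ *twins*. Each of them contains exactly one active pair, from which $d$ and $J$ can be read off. Hence no set has more than one twin. The probability $\pi_r$ that $I$ has a twin therefore satisfies

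$$\pi_r\ge|E_r'|\cdot2\delta^2(1-\delta)^2\cdot\tfrac12\ge\tfrac12|E_r'|\delta^2.$$

Partition the subsets of $V$ into twin couples and singletons, and let $\Pi$ be the block containing $I$. Twins have equal size, so they are equally likely. The ratio of their weights is $w(\tau_d)/w(\sigma_d)\in G_{r-1}\setminus G_r$. They thus give the same $Z_{r-1}$ and different $Z_r$. In particular $Z_{r-1}$ is a function of $\Pi$, and

$$H(Z_r\mid Z_{r-1})\ge H(Z_r\mid\Pi)=\pi_r.$$

Summing over $r$ and using (3) gives $\sum_r|E_r'|\le2n\ell/\delta$, which is (2).

It remains to choose the marks. If $|E_r'|=32\Delta^2$, take $(u,\nu_r)$ for all $u\in V$. These marks cover $E_r$. By (2) there are at most $n\ell/\Delta$ such indices $r$, so this uses at most $n^2\ell/\Delta$ marks.

If $|E_r'|<32\Delta^2$, take $(u,\nu_r)$ for those $u$ that lie in $\sigma_d\cup\tau_d$ for exactly $\Delta$ elements $d\in E_r'$. By maximality these marks cover $E_r\setminus E_r'$. There are at most $4|E_r'|/\Delta$ of them, and so at most $128n\ell$ over all $r$.

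Every uncovered element belongs to some $E_r'$, and (2) bounds their number. ∎

*Proof of Theorem 5.* Write $F=\sum_dc_dz^d$. Its Newton polygon is the lower convex hull of the points $\gamma_d=(d,v(c_d))$ with $c_d\ne0$. If $z\ne0$ is a root, the minimum of $v(c_d)+dv(z)$ is attained at least twice, so $-v(z)$ is the slope of an edge. Let $\Gamma$ be the set of vertices $\gamma_d$ with $d\ne0$. There are at most $|\Gamma|$ edges, so it suffices to bound $|\Gamma|$.

Let $V_1$ index the nonzero terms of $f_1$ and of $g_1$, and let $V_2$ index those of $f_2$ and of $g_2$, with the four index sets disjoint. Then $n=|V|\le4k$. To the term $w_uz^{a_u}$ attach the point $P_u=(a_u,v(w_u))$, and let $\mathcal P$ be the set of these points.

Since $S$ and $T$ are collision free, each $c_d$ with $\gamma_d\in\Gamma$ has one of the forms

$$w(\sigma_d),\qquad -w(\tau_d),\qquad w(\sigma_d)-w(\tau_d).$$

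Here $\sigma_d\subset V_1$ and $\tau_d\subset V_2$ are pairs of terms whose exponents sum to $d$. If $v(c_d)$ equals the valuation of a product occurring in $c_d$, then $\gamma_d\in\mathcal P+\mathcal P$. By Theorem 3 there are $\mathcal O(k^{4/3})$ such vertices.

Let $E$ index the remaining vertices. For $d\in E$ both products occur, they have the same valuation, and $v(c_d)$ exceeds it by the number $\mu_d\in(0,\infty)$ of Lemma 6. Thus

$$\gamma_d=\sum_{u\in\sigma_d}P_u+(0,\mu_d)=\sum_{u\in\tau_d}P_u+(0,\mu_d). \tag{4}$$

Different $d$ give different pairs, so the lemma applies. Take $\Delta=\lceil k^{3/5}(\log k)^{-1/5}\rceil$, for which $\ell=\mathcal O(\log k)$. The number of uncovered elements is then $\mathcal O(k^{8/5}\log^{4/5}k)$.

Let $\mathcal Q$ consist of the points $P_u+(0,\mu)$, one for each chosen mark $(u,\mu)$. Then $|\mathcal Q|=\mathcal O(k^{7/5}\log^{6/5}k)$. By (4), every covered vertex lies in $\mathcal P+\mathcal Q$. Theorem 3 bounds the number of these vertices by

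$$\mathcal O\big((k\cdot k^{7/5}\log^{6/5}k)^{2/3}\big)=\mathcal O(k^{8/5}\log^{4/5}k).$$

Adding the three contributions gives $|\Gamma|<N_k$ when $C$ is large enough. ∎

*Proof of Theorem 4.* There is a valuation on $\mathbb Q(q)$ with $v(q)<0$. For transcendental $q$, take minus the degree of a rational function. For algebraic $q$, take the valuation at a prime ideal where $q$ is not integral. A real valued valuation extends to any field extension, and hence to $\mathbb C$.

If $\mathcal A(\mathbf x)=\mathcal A(\mathbf y)$, then by (1) the Laurent polynomial $F=XX^*-YY^*$ vanishes at $q^\omega$ for every $\omega\in\Omega$. These roots have the distinct valuations $\omega v(q)$. Theorem 5 forces $F=0$. The last assertion follows from Theorem 1. ∎

Some collisions can be tolerated. If $\kappa$ nonzero differences are repeated within one support or the other, discard the corresponding vertices from $\Gamma$. The same proof shows that $N_k+\kappa$ equal FMMs force equal autocorrelations.

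### B. Grid Frequencies and a Known Support

When the possible positions are known, the count becomes linear.

**Theorem 7 (Uniqueness on a known support).** *If $S=T$ in Theorem 5, then the nonzero roots of $F$ have at most $32k+16$ distinct valuations.*

*Consequently, let $e^{-i\theta}$ not be an algebraic integer, and let $|\Omega|\ge32k+17$. Two vectors supported in a common collision free set of size $k$ then have the same FMMs only if they have the same autocorrelation.*

*Proof.* Let $\mathbf u_s\in\mathbb C^2$ hold the coefficients of $z^s$ in $f_1$ and $f_2$. Let $\mathbf u_t'$ hold those of $z^{-t}$ in $g_1$ and $-g_2$. Then $c_{s-t}=\mathbf u_s^{\mathsf T}\mathbf u_t'$ for $s\ne t$.

Averaging over all partitions $S=A\cup A'$, we find one for which at least a quarter of the vertices in $\Gamma$ have $d=s-t$ with $s\in A$ and $t\in A'$. We count these vertices, and may assume that there is at least one.

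For $\rho\in\mathbb R$, consider the subsets $B\subseteq A$ that index a basis of $\operatorname{span}\{\mathbf u_s:s\in A\}$. Choose one that minimizes

$$v(\det B)+\rho\sum_{b\in B}b,$$

where determinants are taken in a fixed basis of the span. Different bases have different sums, because $|B|\le2$ and $S$ is collision free. The minimizer $B(\rho)$ is therefore unique away from finitely many breakpoints. By Cramer's rule and minimality, for every $s\in A$,

$$\mathbf u_s=\sum_{b\in B(\rho)}\lambda_b\mathbf u_b,\qquad v(\lambda_b)+\rho(s-b)\ge0. \tag{5}$$

We claim that there are at most $2|A|$ breakpoints. As $\rho$ increases through a breakpoint, the outgoing basis has the largest sum among the minimizers there. If one element changes, it is thus replaced by a smaller one.

Suppose instead that $\{a,b\}$ is replaced by a disjoint pair $\{a',b'\}$. Writing $[ab]=\det(\mathbf u_a,\mathbf u_b)$, we have

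$$[ab][a'b']=[aa'][bb']-[ab'][ba'].$$

One product on the right has valuation at most that of the left side. After possibly exchanging the names $a'$ and $b'$, both $\{a,b'\}$ and $\{a',b\}$ are therefore minimizers. Hence $b'<b$ and $a'<a$.

In either case, the sum of the positions of the basis elements in the sorted set $A$ strictly decreases. This proves the claim.

Define $B'(\rho)\subseteq A'$ in the same way, using the vectors $\mathbf u_t'$ and the exponents $-t$. The pair $(B(\rho),B'(\rho))$ takes at most $2k+1$ values away from the breakpoints. By (5) and its counterpart, for $s\in A$ and $t\in A'$,

$$v(c_{s-t})+\rho(s-t)\ge\min_{b\in B(\rho),\,b'\in B'(\rho)}\big(v(c_{b-b'})+\rho(b-b')\big).$$

Each vertex is the unique minimizer of $v(c_d)+\rho d$ on an open interval of $\rho$. Each vertex being counted must then have $d=b-b'$ for one of these pairs. There are at most $4(2k+1)$ such values, so $|\Gamma|\le16(2k+1)$. The statement on FMMs follows as in Theorem 4. ∎

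The linear order is optimal. For $k\ge3$, distinct positive vectors on a collision free set of size $k$ have distinct autocorrelations. A continuous map that is injective on an open subset of $\mathbb R^k$ needs at least $k$ real coordinates.

### C. DFT Frequencies and a Prime Transform Length

For the DFT, $q$ is a root of unity, and every valuation vanishes on it. We show that for a large prime length, an ambiguity at $q$ would force one at a transcendental point. The proof combines rectification by Dirichlet's principle [15] with a comparison between a Galois orbit and a Bézout bound, a device familiar from the study of torsion points [16].

**Theorem 8 (Uniqueness from a partial DFT).** *Let $p\ge2M-1$ be prime, $\theta=2\pi/p$ and $\beta=8(4k+1)16^k$. Let $\Omega\subseteq\{0,\dots,p-1\}$ have $N\ge N_k$ elements, and assume that*

- *(a) $\Omega\subseteq\{0,\dots,W\}$ and $p>(\beta W)^{2k}$, or*
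- *(b) $p>(\beta M)^N$.*

*Then the conclusions of Theorem 4 hold for vectors in $\mathbb C^M$. For vectors supported in a common collision free set of size $k$, it is enough that $N\ge32k+17$.*

Case (a) covers the lowest frequencies of signals as long as the zero padding allows. Case (b) covers arbitrary frequencies of a finely sampled transform.

*Proof.* Let $\mathbf x,\mathbf y$ have supports $S,T$ and equal FMMs. Since $p\ge2M-1$, differences that are distinct as integers remain distinct modulo $p$.

Given integers $u_1,\dots,u_j$ and a positive integer $Q$ with $Q^j<p$, the pigeonhole principle gives $a\not\equiv0\pmod p$ and integers $\tilde u_i\equiv au_i\pmod p$ with $|\tilde u_i|<p/Q$. In case (a), apply this to $S\cup T$ with $Q=\beta W$, and set $\tilde\omega=\omega$. In case (b), apply it to $\Omega$ with $Q=\beta M$, and set $\tilde s=s$. In both cases,

$$\tilde\omega\tilde s\equiv a\omega s\pmod p,\qquad|\tilde\omega\tilde s|<p/\beta. \tag{6}$$

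The integers $\tilde\omega$ are distinct, and the sets $\tilde S,\tilde T$ are collision free. So is their union, if $S\cup T$ is.

Move the entries of $\mathbf x,\mathbf y$ to the positions $\tilde s$, and form $F=XX^*-YY^*$ for the moved vectors. If $F=0$, reduction of the exponents modulo $p$ shows that $\mathbf x,\mathbf y$ have the same periodic autocorrelation. Then $R_{\mathbf x}=R_{\mathbf y}$, because $p\ge2M-1$. Assume therefore that $F$ has a nonzero coefficient, of index $d_0$.

Regard the coefficients of the four factors as independent unknowns $\mathbf w\in\mathbb C^n$, where $n\le4k$. The coefficients $c_d(\mathbf w)$ of $F$ are quadratic forms over $\mathbb Z$. Let $\mathcal Z\subset\mathbb C^\times\times\mathbb C^n$ be the set of $(\xi,\mathbf w)$ satisfying

$$c_{d_0}(\mathbf w)=1,\qquad\sum_dc_d(\mathbf w)\,\xi^{\tilde\omega d}=0\quad(\omega\in\Omega). \tag{7}$$

By (6), a rescaling of the given coefficients yields a point of $\mathcal Z$ whose first coordinate is the primitive $p$th root of unity with $\xi^a=q$. The equations have integer coefficients. Applying automorphisms of $\mathbb C$, we find points of $\mathcal Z$ over all $p-1$ primitive $p$th roots of unity.

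Again by (6), after clearing negative powers the equations have degree at most $D=2\lfloor2p/\beta\rfloor$ in $\xi$ and at most $2$ in $\mathbf w$. The embedding of $\mathbb P^1\times\mathbb P^n$ by forms of bidegree $(D,2)$ has degree $(n+1)2^nD$, and $\mathcal Z$ is an open subset of a linear section of its image. A linear section of a projective variety has no more irreducible components than the degree of the variety [17, Ex. 12.3.1]. The number of components of $\mathcal Z$ is thus at most

$$(4k+1)16^k\cdot4p/\beta=p/2<p-1.$$

Hence $\xi$ is nonconstant on some component. By Chevalley's theorem, its image contains all but finitely many complex numbers. So (7) has a solution with $\xi$ transcendental.

The corresponding Laurent polynomial is nonzero and vanishes at the $N$ points $\xi^{\tilde\omega}$. For a valuation with $v(\xi)\ne0$, these points have distinct valuations. This contradicts Theorem 5, or Theorem 7 in the case of a common support. ∎

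Primality cannot be dropped in either case. Let $L$ be any multiple of $2m$, with $m$ as in Proposition 2. The two vectors of that proposition have length $m$ and agree in magnitude at the DFT frequencies $jL/m$, $1\le j<m$. After their positions are multiplied by $L/(2m)$, they fit in length $L/2$ and agree at the frequencies $2,4,\dots,2(m-1)$. In both examples $k^2-k$ FMMs fail, however large $L$ is.

## IV. Conclusion

The quadratic number of Fourier magnitudes used for collision free signals is necessary on some frequency grids, but not on most. For all but countably many spacings, and for the prime length DFTs of Theorem 8, any $\mathcal O(k^{8/5}\log^{4/5}k)$ magnitudes distinguish these signals as well as the full Fourier magnitude does. For a known support the optimal order is $k$.

The guarantees concern exact data within the collision free class, and provide neither a stability bound nor an efficient algorithm. We do not know whether the exponent $8/5$ can be lowered to $1$, or whether Theorem 8 holds for primes of moderate size.
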